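# Tight Learning Rates for Multi-Dimensional Classification with Class Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Most methods for multi-dimensional classification (MDC) couple the class variables, but existing bounds do not say how many examples a given coupling requires. We study linear scores combined with an arbitrary, known dependency model. Let $\omega(b)$ be the largest change in the class probabilities caused by changing the scores by $b$. We prove that the minimax error in the class probabilities, from $n$ examples with weights of size $\Lambda$, has order exactly $\omega(\Lambda/\sqrt n)$ whenever $\omega$ grows with an exponent below $1/3$. The constants do not depend on the number of dimensions, classes or features. The rate is attained by a stochastic gradient method with an unusually large step size, which we analyze through the relative entropy of its iterates. For critical Ising dependencies, the minimax excess Hamming risk is therefore $\Theta(n^{-1/30})$ on planar grids and $\Theta(n^{-1/6})$ on grids of dimension at least five. On planar grids we also prove that the distribution-free generalization gap is $\Theta(n^{-1/30})$.

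## 1 Introduction

In multi-class classification an instance has one class variable. In MDC it has $q$ of them, each with its own class space of size at most $k$. A patient record, for example, may be labeled with a diagnosis, a severity grade and a treatment. Such variables depend on one another, and much of the work on MDC concerns how to model this dependence.

Anonymous (2026) began the generalization analysis of MDC and sought bounds that depend weakly on $q$ and $k$. That paper leaves open how class dependencies enter the bounds, and suggests that they tighten them by narrowing the hypothesis space (its Appendix A.7.3). This raises the following question:

*Which property of the class dependencies determines the learning rate of MDC, and which method attains that rate?*

There are two obstacles. *First*, strong dependencies amplify small errors in the scores. The map from scores to class probabilities then has a Lipschitz constant that diverges with $q$, and so do the bounds given by vector contraction. *Second*, the usual regret analysis of the log-loss avoids this divergence but gives the wrong exponent. It charges for noise that is spread incoherently over the dimensions, although such noise has little effect on the predictions.

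We overcome both by tracking the *distribution* of the learned weights. Its relative entropy to a Gaussian centered at the true weights does not charge for incoherent noise. Our contributions are as follows.

- For every dependency model we prove upper and lower bounds on the minimax risk in terms of its response function $\omega$. They match up to constants when $\omega$ grows with exponent below $1/3$.
- We prove a distribution-free generalization bound, independent of $q$ and $k$, for models that are approximately products over blocks.
- We obtain exact rates for critical Ising dependencies, where the learning exponent is half the magnetization exponent of statistical physics.

## 2 Preliminaries

The letter $C$ denotes an absolute constant, and $\lesssim,\gtrsim,\asymp$ hide such constants unless stated otherwise. We encode a class vector $y\in\mathcal Y$ by concatenating $q$ one-hot vectors. Thus $y\in\mathbb R^K$ with $K\le qk$, and $\|y\|^2=q$. We write $|u|=\|u\|/\sqrt q$ for the normalized Euclidean norm.

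### 2.1 Multi-Dimensional Classification with Class Dependencies

A *dependency model* is any probability distribution $\pi$ on $\mathcal Y$ other than a point mass. It may encode a graph, higher-order interactions or hard constraints. For scores $\theta\in\mathbb R^K$ put
$$\Phi(\theta)=\log\mathbb E_{y\sim\pi}e^{\langle\theta,y\rangle},\qquad P_\theta(y)=\pi(y)e^{\langle\theta,y\rangle-\Phi(\theta)}.$$
The vector $\mu(\theta)=\nabla\Phi(\theta)$ lists the class probabilities of all dimensions. The matrix $\Sigma(\theta)=\nabla^2\Phi(\theta)$ is the covariance of $y$.

Instances are feature vectors $x\in\mathbb R^d$ with $\|x\|\le1$. Their scores are $\theta_0+Wx$, where $\theta_0$ is a known offset and $W$ belongs to
$$\mathcal W=\{W\in\mathbb R^{K\times d}:\|W\|_F^2\le q\Lambda^2\}.$$
This is a conditional random field (Lafferty et al., 2001) with a weight budget of $\Lambda$ per dimension. If each class has a weight vector of norm at most $\Lambda_0$, one may take $\Lambda=\sqrt k\Lambda_0$. Throughout,
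$$a=\Lambda/\sqrt n .$$

### 2.2 Related Evaluation Metrics

Suppose the $n$ examples are i.i.d. and $y\mid x\sim P_{\theta_0+W^*x}$ for some $W^*\in\mathcal W$. The **excess Brier risk** of a predictor $f$ is $\mathbb E|f(x)-\mu(\theta_0+W^*x)|^2$. Its minimax value is
$$\mathcal E_n(\pi)=\sup_{d,\theta_0}\ \inf_{\text{learner}}\ \sup_{W^*,\ \text{law of }x}\ \mathbb E|f(x)-\mu(\theta_0+W^*x)|^2 .$$

The **Hamming loss** is the fraction of misclassified dimensions. We define $\mathcal H_n(\pi)$ in the same way from the excess Hamming risk over the Bayes rule. Predicting the largest entry of $f_j$ in dimension $j$ has excess risk at most $\sqrt2\|f_j-\mu_j\|$, so
$$\mathcal H_n\le\sqrt{2\mathcal E_n}.\tag{1}$$

We also consider arbitrary data distributions. The classifier that samples from $P_{Wx}$ has expected Hamming loss $1-\langle y,\mu(Wx)\rangle/q$. Let $R(W)$ and $\widehat R(W)$ be its population and empirical risks. The **generalization gap** is
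$$\mathcal G_n(\pi)=\sup_{d,\ \text{law of }(x,y)}\mathbb E\sup_{W\in\mathcal W}\big(R(W)-\widehat R(W)\big).$$

### 2.3 Related Complexity Measures

**Definition 1** (Response function). *The response function of $\pi$ is*
$$\omega(b)=\sup\{|\mu(\theta)-\mu(\theta')|:|\theta-\theta'|\le b\}.$$
*A* majorant *is a nondecreasing subadditive function $\bar\omega\ge\omega$.*

The function $\omega$ is itself a majorant, and $\omega\le\sqrt2$.

**Definition 2** (Stability). *For $t,V>0$, the model $\pi$ is $(t,V)$-stable if, for all $\theta,\theta'$,*
$$|\mu(\theta)-\mu(\theta')|\le V+|\theta-\theta'|/t,\tag{2}$$
$$t\,\big\|\Sigma(\theta)(I+t\Sigma(\theta))^{-1}\big\|_F^2\le qV^2.\tag{3}$$

Absorbing $\theta_0$ into $\pi$ changes neither notion, so we take $\theta_0=0$ in all upper bounds. There we also assume $\|x\|=1$. This is arranged by appending the feature $\sqrt{1-\|x\|^2}$ with zero weights.

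## 3 Tight Bounds for MDC with Arbitrary Dependencies

We first record what the usual regret analysis gives. We then develop three lemmas that lead to a sharper upper bound, and close with the lower bound.

**Proposition 3.** *For every $\pi$ and $b>0$, $\ \mathcal E_n(\pi)\lesssim\omega(b)^2+a\,\omega(b)/b$.*

**Remark 4.** If $\omega(b)\asymp b^\alpha$ for $b\le1$, Proposition 3 gives $a^{2\alpha/(1+\alpha)}$. We will show that the true order is $a^{2\alpha}$ when $\alpha<1/3$.

The first lemma shows that the response function controls the whole spectrum of the covariance.

**Lemma 5.** *Let $\bar\omega$ be a majorant and $b>0$. Suppose that*
$$\Psi(b):=\sum_{r\ge0}2^{-r}\,\frac{\bar\omega(2^rb)^3}{\bar\omega(b)}<\infty .$$
*Then $\pi$ is $(t,V)$-stable with $t=b/\bar\omega(b)$ and $V^2=224\,\Psi(b)$.*

The second shows that incoherent noise is harmless even when it is much larger than (2) would tolerate.

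**Lemma 6.** *Let $\pi$ be $(t,V)$-stable, $0<\tau\le t/12$ and $g\sim N(0,I_K)$. Let $\xi=y-\mu(\theta)$ and $\xi'=y'-\mu(\theta')$, where $y\sim P_\theta$ and $y'\sim P_{\theta'}$ are independent. For all $\theta,\theta'$,*
$$\mathbb E\,\big|\mu\big(\theta+\tau\mu(\theta)+\sqrt\tau g\big)-\mu(\theta)\big|^2\le CV^2,\tag{4}$$
$$\log\mathbb E\exp\big(\pm\tau\langle\xi,\xi'\rangle\big)\le C\tau qV^2.\tag{5}$$

The shift $\tau\mu(\theta)$ in (4) cancels the systematic effect of the noise. A learner does not know it, but can estimate it self-consistently. Put $\eta=t/36$. Given $z\in\mathbb R^K$, iterate $c_{l+1}=\mu(z+\eta c_l)$ from $c_0=\mu(z)$. By (2),
$$|c_{l+1}-c_l|\le V+|c_l-c_{l-1}|/36 .$$
Hence $|c_{l+1}-c_l|\le2V$ for some $l=O(\log(2+1/V))$ that does not depend on $z$. With this $l$, define
$$c(z)=c_l,\qquad \hat z=z+\eta c(z),\qquad \hat\mu(z)=\mu(\hat z),\qquad\text{so that}\quad|\hat\mu(z)-c(z)|\le2V.\tag{6}$$

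**Algorithm.**

1. Draw $W_1$ with independent $N(0,\eta)$ entries.
2. For $i=1,\dots,n$, put $z=W_ix_i$, draw $y_i'\sim P_{\hat z}$, and set $W_{i+1}=W_i+\eta(y_i-y_i')x_i^\top$.
3. Output $f(x)=\frac1n\sum_{i=1}^n\hat\mu(W_ix)$.

**Lemma 7** (Entropy inequality). *Let $\pi$ be $(t,V)$-stable and $y\mid x\sim P_{W^*x}$. Put $H_i=\mathrm{KL}\big(\mathrm{law}(W_i)\,\|\,N(W^*,\eta I)\big)$. Then*
$$H_{i+1}\le H_i-\frac{\eta q}2\,\mathbb E|\hat\mu(W_ix)-\mu(W^*x)|^2+C\eta qV^2 .$$
*Consequently $\mathcal E_n(\pi)\lesssim V^2+a^2/t^2$.*

**Remark 8.** The usual potential $\|W_i-W^*\|_F^2/2\eta$ pays order $\eta q$ per step for gradient noise. The relative entropy pays only order $\eta qV^2$. When $\omega(b)\asymp b^\alpha$ with $\alpha<1/3$, this permits a step size of order $a^{1-\alpha}$ in place of the usual $a$.

**Theorem 9.** *For every dependency model and every majorant,*
$$\mathcal E_n(\pi)\ \le\ C\sum_{r\ge0}2^{-r}\,\frac{\bar\omega(2^ra)^3}{\bar\omega(a)} .$$

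For $\bar\omega=\omega$ the first term of the series is $\omega(a)^2$. No learner can avoid it.

**Theorem 10.** *For every dependency model, $\mathcal E_n(\pi)\ge\omega(a)^2/8$.*

Together these give our main result.

**Theorem 11.** *Let $\alpha<1/3$, and suppose $\omega(2^ra)\le A\,2^{\alpha r}\omega(a)$ for all integers $r\ge0$. Then, for any $q$ and $k$,*
$$\frac18\,\omega\Big(\frac\Lambda{\sqrt n}\Big)^2\ \le\ \mathcal E_n(\pi)\ \le\ \frac{CA^3}{1-2^{3\alpha-1}}\ \omega\Big(\frac\Lambda{\sqrt n}\Big)^2 .$$

**Remark 12.** The theorem assumes no graph, symmetry or correlation decay. Some restriction on $\alpha$ is necessary. For independent uniform binary dimensions $\omega(a)\asymp a$, while norm-bounded logistic regression has minimax Brier risk of order $a$, not $a^2$.

## 4 Distribution-Free Bounds for MDC with Local Dependencies

In this section the data distribution is arbitrary. We assume instead that the model is close, at each accuracy, to a product over blocks. Lemma 6 then yields a bound that holds for all weights at once.

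**Assumption 13.** *For $r=1,\dots,m$ there are a partition $\mathcal A_r$ of the dimensions into blocks of size at most $q_r$, and a dependency model $\pi_r$ with class probabilities $\mu_r$, such that:*

1. *each partition refines the next, and the blocks of $\mathcal A_r$ are independent under $\pi_r$;*
2. *$\pi_r$ is $(t_r,V_r)$-stable and $\sup_\theta|\mu(\theta)-\mu_r(\theta)|\le V_r$.*

*Here $t_1\ge\dots\ge t_m$, $\ V_0\ge V_1\ge\dots\ge V_m$ and $V_0\ge1$.*

**Theorem 14.** *Under Assumption 13,*
$$\mathcal G_n(\pi)\lesssim V_m+a\sum_{r=1}^mV_{r-1}\sqrt{q_r/t_r}.$$

**Remark 15.** By McDiarmid's inequality, with probability at least $1-p$ every $W\in\mathcal W$ satisfies $R(W)\le\widehat R(W)+\mathcal G_n+\sqrt{\log(1/p)/2n}$.

## 5 Generalization Bounds for Different Dependency Graphs

In this section each dimension has two classes $\sigma_j=\pm1$. The dimensions are the vertices of the grid $\{1,\dots,N\}^D$ with $D\ge2$, and
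$$\pi(\sigma)\propto\exp\Big(\beta_c\sum_{j\sim l}\sigma_j\sigma_l\Big),$$
where $\beta_c$ is the critical coupling of $\mathbb Z^D$. Let $M(h)$ be the magnetization of $\mathbb Z^D$ in a uniform field $h>0$. We write $\mathcal E_n^D,\mathcal H_n^D,\mathcal G_n^D$ for the suprema over $N$. We assume $a\le1$ and let constants depend on $D$.

**Proposition 16.** *The model on any finite subgraph of $\mathbb Z^D$ has $\omega(b)\le2M(b)$. Moreover $\mathcal H_n^D\gtrsim M(a)$ and $\mathcal G_n^D\gtrsim M(a)$, already with $\theta_0=0$.*

### 5.1 Planar Grids

**Theorem 17.** *For $D=2$,*
$$\mathcal H_n^D\ \asymp\ \sqrt{\mathcal E_n^D}\ \asymp\ \mathcal G_n^D\ \asymp\ (\Lambda^2/n)^{1/30}.$$

### 5.2 Grids of Higher Dimension

**Theorem 18.** *For $D\ge5$, $\ \mathcal H_n^D\asymp\sqrt{\mathcal E_n^D}\asymp(\Lambda^2/n)^{1/6}$. For every $D\ge2$ and fixed $\Lambda$,*
$$\liminf_{n\to\infty}\frac{\log(1/\mathcal H_n^D)}{\log n}=\frac12\,\liminf_{h\downarrow0}\frac{\log M(h)}{\log h}.$$

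**Remark 19** (Comparison with Related Work). The regret analysis gives Hamming rates $n^{-1/32}$ for $D=2$ and $n^{-1/8}$ for $D\ge5$. Vector contraction gives bounds that diverge with the size of the grid. The last identity also covers $D=3$, where the magnetization exponent itself is unknown. Appendix A.1 gives further comparisons and credits.

## 6 Conclusion

For dependency models whose response exponent is below $1/3$, the learning curve of MDC is the response function evaluated at $\Lambda/\sqrt n$. Dependencies can therefore slow learning polynomially while leaving it independent of the number of dimensions.

Three questions remain open. We have not determined the rate for response exponents strictly between $1/3$ and $1$, and at exponent $1/3$ the general bound loses a logarithm. Our minimax results assume a known, correctly specified dependency model. Finally, we have shown the distribution-free bound to be tight only for planar grids.

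## A Appendix

### A.1 Comparison with Related Work

Vector-contraction and structured prediction bounds (Maurer, 2016; Foster & Rakhlin, 2019; Cortes et al., 2016; Mustafa et al., 2021) scale with the total weight norm, which here is $\sqrt q\Lambda$. Bello et al. (2019) prove minimax lower bounds through a combinatorial dimension. Wainwright (2006) and London et al. (2016) are closest in spirit: they use Lipschitz stability of inference as a sufficient condition for good prediction. We obtain matching bounds where no Lipschitz constant is uniform in $q$.

We do not use the bounds of Anonymous (2026). Inequality (12) there treats separately constrained weight vectors as a single vector. With separate constraints its left side has order $1/\sqrt n$, not $1/\sqrt{nqk}$.

Several ingredients come from earlier work.

- The update is the Boltzmann machine rule (Ackley et al., 1985), and the correction (6) resembles the Onsager term of Thouless et al. (1977).
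- Mandt et al. (2017) view constant-step gradient descent as a sampler. The swap of real and simulated labels in Lemma 7 is inspired by the exchange algorithm (Murray et al., 2006).
- The likelihood ratio in Lemma 6 is that of stochastic localization (Eldan, 2013).
- Lemma 5 is a spectral relative of the Buckingham–Gunton (1969) inequality. Its proof uses Gaussian integration as in Hsu et al. (2012).
- Theorem 14 uses PAC-Bayesian chaining (Audibert & Bousquet, 2007).

### A.2 Outline of the Proofs

Section A.3 states the cited results. Section A.4 proves the bounds for arbitrary dependencies, Section A.5 the distribution-free bound, and Section A.6 the results for grids.

### A.3 Preliminaries

#### A.3.1 Exponential families

Put
$$B_\theta(u)=\Phi(\theta+u)-\Phi(\theta)-\langle\mu(\theta),u\rangle=\log\mathbb E_{y\sim P_\theta}e^{\langle u,y-\mu(\theta)\rangle}.$$
This is convex in $u$. Integrating (2) along a segment gives
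$$B_\theta(u)\le\sqrt q\,V\|u\|+\|u\|^2/(2t).\tag{7}$$
A majorant satisfies $\bar\omega(b')\le(1+b'/b)\bar\omega(b)$. Hence, for every $b>0$,
$$\text{(2) and (7) hold with }t=b/\bar\omega(b)\text{ and }V=\bar\omega(b).\tag{8}$$

#### A.3.2 Gaussian inequalities

Let $g$ be standard Gaussian and let $F$ be real-valued and $L$-Lipschitz. We use the Poincaré inequality $\operatorname{Var}F(g)\le\mathbb E\|\nabla F(g)\|^2$. We also use two consequences of the logarithmic Sobolev inequality (Bobkov & Götze, 1999, Section 2):
$$\mathbb Ee^{F-\mathbb EF}\le\mathbb Ee^{\|\nabla F\|^2},\tag{9}$$
$$\log\mathbb Ee^{\lambda F^2}\le2\lambda\,\mathbb EF^2\qquad\text{for }0\le\lambda\le1/(4L^2).\tag{10}$$

#### A.3.3 Ising models

Let $m_j(h)$ be the mean of $\sigma_j$ in a finite ferromagnetic Ising model with field vector $h$.

- **(I1)** (FKG, Griffiths and GHS inequalities; see Friedli & Velenik, 2017.) The function $m_j$ is nondecreasing in each field. For $h\ge0$, means and two-point functions are nondecreasing in the couplings. For $h,v\ge0$, the map $s\mapsto m_j(h+sv)$ is concave on $s\ge0$. In a uniform field $h>0$, the average magnetization of growing grids or tori converges to $M(h)$.
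- **(I2)** (Ding et al., 2023, Theorem 1.1 and Corollary 1.3.) For every real $h$ and every $v$ with entries in $[0,\infty]$, we have $m_j(h+v)-m_j(h-v)\le2m_j(v)$. Also $\operatorname{Cov}_h(\sigma_j,\sigma_l)\le\mathbb E_0\sigma_j\sigma_l$.
- **(I3)** (Camia et al., 2014, Theorems 1.1 and 1.3 and Proposition 2.1.) For $D=2$ at $\beta_c$, $M(h)\asymp h^{1/15}$ on $(0,1]$. In a box of radius $\rho\ge1$ with plus boundary and zero field, the average magnetization is $O(\rho^{-1/8})$. By monotonicity in the domain, the same holds at the center.
- **(I4)** At $\beta_c$, $M(h)\gtrsim h^{1/3}$ on $(0,1]$ for every $D\ge2$ (Aizenman et al., 1987). For $D\ge5$, $M(h)\asymp h^{1/3}$ (Aizenman & Fernández, 1986), and $\sum_{l\in\mathbb Z^D}(\mathbb E_0\sigma_0\sigma_l)^2<\infty$ by the infrared bound (Fröhlich et al., 1976).

### A.4 Tight Bounds for MDC with Arbitrary Dependencies

#### A.4.1 Proof of Proposition 3

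The log-loss is convex and $\sqrt{2q}$-Lipschitz in $W$, and $\mathcal W$ has radius $\sqrt q\Lambda$. Averaged projected stochastic gradient descent therefore returns $\widehat W$ with
$$\mathbb E\,\mathrm{KL}(P_{W^*x}\|P_{\widehat Wx})\le\sqrt2\,qa$$
(Shalev-Shwartz & Ben-David, 2014, Chapter 14). Let $\delta=\mu(W^*x)-\mu(\widehat Wx)$, and take $t,V$ from (8) with $\bar\omega=\omega$. The Donsker–Varadhan inequality and (7) give
$$\mathrm{KL}\ge t\|\delta\|^2-B_{\widehat Wx}(t\delta)\ge qt\big(|\delta|^2/2-V|\delta|\big)\ge qt\big(|\delta|^2/4-V^2\big).$$
Hence $\mathbb E|\delta|^2\le4V^2+4\sqrt2\,a/t$. ∎

#### A.4.2 Proof of Lemma 5

Since $\Psi(b)\ge\bar\omega(b)^2$, condition (2) follows from (8). To prove (3), fix $\theta$ and let $\xi=y-\mu(\theta)$ with $y\sim P_\theta$. Let $T(\lambda)$ be the sum of the eigenvalues of $\Sigma=\Sigma(\theta)$ that exceed $\lambda$.

**Step 1: a tail bound for the spectrum.** Fix $b'>0$, and put $w=\bar\omega(b')$ and $s=b'/w$. By (8), for every $u$,
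$$\log\mathbb Ee^{\langle u,\xi\rangle}\le\sqrt q\,w\|u\|+\frac{\|u\|^2}{2s}\le\frac{qsw^2}2+\frac{\|u\|^2}s .$$
Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $8/s$. Put $u=\frac{\sqrt s}2\Pi g$, exponentiate, and average over a standard Gaussian $g$:
$$\mathbb E\exp\big(s\|\Pi\xi\|^2/8\big)\le e^{qsw^2/2}\,2^{\operatorname{rank}\Pi/2}.$$
We have $\mathbb E\|\Pi\xi\|^2=T(8/s)$ and $\operatorname{rank}\Pi\le sT(8/s)/8$. Jensen's inequality gives
$$\frac s8\Big(1-\frac{\log2}2\Big)T(8/s)\le\frac{qsw^2}2 .$$
Therefore
$$T\big(8\bar\omega(b')/b'\big)\le7q\,\bar\omega(b')^2.\tag{11}$$

**Step 2: summation over scales.** Let $b_r=2^rb$ and $\lambda_r=8\bar\omega(b_r)/b_r$. The sequence $\lambda_r$ starts at $8/t$ and is nonincreasing by subadditivity. It tends to zero because $\Psi(b)<\infty$. For $\lambda\ge\lambda_{r+1}$, (11) and subadditivity give $T(\lambda)\le28q\,\bar\omega(b_r)^2$. Since $\lambda^2/(1+t\lambda)^2\le\lambda\min(\lambda,1/t)$,
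$$t\|\Sigma(I+t\Sigma)^{-1}\|_F^2\le t\int_0^{1/t}T(\lambda)\,d\lambda\le28qt\sum_{r\ge0}\lambda_r\bar\omega(b_r)^2=224\,q\,\Psi(b).\qquad∎$$

#### A.4.3 Proof of Lemma 6

*Proof sketch.* We express the exponential moment through a Gaussian likelihood ratio. The gradient of its logarithm measures how much noise moves the class probabilities. We bound this movement around a suitable center $c$, and then show that $c$ is close to $\mu(\theta)$.

**Step 1: a likelihood ratio.** For $c\in\mathbb R^K$ define
$$\mathcal L_c(g)=\mathbb E_{y\sim P_\theta}\exp\Big(\sqrt\tau\langle g,y-c\rangle-\frac\tau2\|y-c\|^2\Big),\qquad R_c(g)=\mu(\theta+\tau c+\sqrt\tau g)-c.$$
Because $\|y\|^2=q$ is constant,
$$\log\mathcal L_c(g)=\Phi(\theta+\tau c+\sqrt\tau g)-\sqrt\tau\langle g,c\rangle+\text{const}.$$
Thus $\nabla\log\mathcal L_c=\sqrt\tau R_c$. Also $\mathbb E\mathcal L_c=1$, so $\mathbb E\log\mathcal L_c\le0$. Let $y,\tilde y\sim P_\theta$ be independent. Jensen's inequality, Gaussian integration, and (9) applied to $2\log\mathcal L_c$ give
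$$e^{\tau\|\mu(\theta)-c\|^2}\le\mathbb Ee^{\tau\langle y-c,\tilde y-c\rangle}=\mathbb E\mathcal L_c^2\le\mathbb Ee^{4\tau\|R_c\|^2}.\tag{12}$$

**Step 2: choice of the center.** The map $\vartheta\mapsto\vartheta+t\mu(\vartheta)$ is the gradient of a smooth strongly convex function, hence a diffeomorphism. So for each $p$ the equation $\nu=\mu(p-t\nu)$ has a unique solution $\nu(p)$. The Jacobian of $\nu$ is $\Sigma(I+t\Sigma)^{-1}$, evaluated at $p-t\nu(p)$, and has operator norm at most $1/t$.

By Brouwer's theorem there is $c$ in the convex hull of $\mathcal Y$ with
$$c=\mathbb EF(g),\qquad F(g):=\nu\big(\theta+(t+\tau)c+\sqrt\tau g\big).$$
Put $\rho=\|F-c\|$. This function of $g$ is $(\sqrt\tau/t)$-Lipschitz. The Poincaré inequality, applied to each coordinate of $F$, and (3) give $\mathbb E\rho^2\le qV^2$. Since $F=\mu\big(\theta+\tau c+\sqrt\tau g-t(F-c)\big)$, condition (2) gives
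$$\|R_c\|\le\sqrt qV+2\rho.\tag{13}$$
As $\tau\le t/12$, we may apply (10) to $\rho$ with $\lambda=32\tau$. For every $A\ge0$ this yields
$$\log\mathbb Ee^{4\tau(A+2\rho)^2}\le8\tau A^2+64\tau qV^2.\tag{14}$$
Combining (12), (13) and (14) shows $|\mu(\theta)-c|\le\sqrt{72}\,V\le9V$.

**Step 3: recentering.** By (2) and (13),
$$\|R_{\mu(\theta)}\|\le\|R_c\|+\sqrt qV+(1+\tau/t)\|\mu(\theta)-c\|\le12\sqrt qV+2\rho.$$
This proves (4). With (12) and (14), it also gives $\log\mathbb E\mathcal L^2\le C\tau qV^2$ for $\mathcal L=\mathcal L_{\mu(\theta)}$. Define $\mathcal L'$ in the same way from $\theta'$. Gaussian integration gives
$$\mathbb Ee^{\pm\tau\langle\xi,\xi'\rangle}=\mathbb E\big[\mathcal L(g)\mathcal L'(\pm g)\big],$$
and the Cauchy–Schwarz inequality proves (5). ∎

#### A.4.4 Proof of Lemma 7

*Proof sketch.* We compare one step of the algorithm with a reference experiment in which the real and simulated labels exchange roles. All terms involving $W_i-W^*$ cancel. What remains is the negative squared prediction error and a remainder controlled by Lemma 6.

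**Step 1: exchanging the labels.** Condition on $x_i=x$, which is independent of $W=W_i$. Write $y=y_i$, $y'=y_i'$ and
$$\theta=W^*x,\quad \mu^*=\mu(\theta),\quad z=Wx,\quad c=c(z),\quad W'=W+\eta(y-y')x^\top,\quad \zeta=W'x+\eta\mu^*.$$
Let $p$ be the density of $W$, and $\gamma$ that of $N(W^*,\eta I)$. For fixed $(y,y')$ the map $W\mapsto W'$ is a translation. Hence $(W',y,y')$ has density
$$p(W)\,P_\theta(y)\,P_{\hat z}(y').$$
Since $\zeta$ is a function of $W'$, the expression $\gamma(W')P_\zeta(y)P_\theta(y')$ is also a probability density, and its first marginal is $\gamma$. By the data-processing inequality,
$$\mathrm{KL}\big(\mathrm{law}(W'\mid x)\,\|\,\gamma\big)\le H_i+\mathbb E[X\mid x],\qquad X=\log\frac{\gamma(W)P_\theta(y)P_{\hat z}(y')}{\gamma(W')P_\zeta(y)P_\theta(y')}.\tag{15}$$

**Step 2: cancellation.** We have
$$X=\log\frac{\gamma(W)}{\gamma(W')}+\langle\theta-\zeta,y\rangle+\langle\hat z-\theta,y'\rangle+\Phi(\zeta)-\Phi(\hat z).$$
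Recall that $\|x\|=1$. Also $\langle y-y',y\rangle=\frac12\|y-y'\|^2$, because $\|y\|=\|y'\|$. Hence
$$\begin{aligned}
\log\frac{\gamma(W)}{\gamma(W')}&=\langle z-\theta,y-y'\rangle+\tfrac\eta2\|y-y'\|^2,\\
\langle\theta-\zeta,y\rangle&=-\langle z-\theta,y\rangle-\tfrac\eta2\|y-y'\|^2-\eta\langle\mu^*,y\rangle,\\
\langle\hat z-\theta,y'\rangle&=\langle z-\theta,y'\rangle+\eta\langle c,y'\rangle .
\end{aligned}$$
Adding these gives
$$X=\Phi(\zeta)-\Phi(\hat z)-\eta\langle\mu^*,y\rangle+\eta\langle c,y'\rangle.$$
In particular $X$ is bounded, so every $H_i$ is finite.

Put $\hat\mu=\mu(\hat z)$ and
$$\delta=\mu^*-\hat\mu,\qquad\xi=y-\mu^*,\qquad\xi'=y'-\hat\mu,\qquad v=2\delta+\hat\mu-c.$$
Then $\zeta-\hat z=\eta(\xi-\xi'+v)$. Given $W$ and $x$, the vectors $\xi$ and $\xi'$ have mean zero. Moreover
$$\langle\hat\mu,v\rangle-\|\mu^*\|^2+\langle c,\hat\mu\rangle=-\|\delta\|^2 .$$
Therefore
$$\mathbb E[X\mid W,x]=-\eta\|\delta\|^2+\mathbb E\big[B_{\hat z}\big(\eta(\xi-\xi'+v)\big)\mid W,x\big].\tag{16}$$

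**Step 3: the remainder.** By convexity,
$$B_{\hat z}\big(\eta(\xi-\xi'+v)\big)\le\tfrac13\big[B_{\hat z}(3\eta\xi)+B_{\hat z}(-3\eta\xi')+B_{\hat z}(3\eta v)\big].$$
Write $B_{\hat z}(u)=\log\mathbb Ee^{\langle u,\xi''\rangle}$, where $\xi''$ is an independent copy of $\xi'$ given $W$ and $x$. Jensen's inequality and (5) with $\tau=3\eta=t/12$ bound the conditional expectations of the first two terms by $C\eta qV^2$.

For the third term, (6) gives $\|v\|^2\le8\|\delta\|^2+8qV^2$. By (7),
$$\tfrac13B_{\hat z}(3\eta v)\le\eta\sqrt qV\|v\|+\frac\eta{24}\|v\|^2\le12\eta qV^2+\frac\eta{16}\|v\|^2\le\frac\eta2\|\delta\|^2+13\eta qV^2.$$
Insert these bounds into (16) and (15). Averaging over $x$ and using the convexity of relative entropy proves the one-step inequality.

**Step 4: summation.** We have $H_1=\|W^*\|_F^2/2\eta\le q\Lambda^2/2\eta$ and $H_{n+1}\ge0$. Thus
$$\frac1n\sum_{i=1}^n\mathbb E|\hat\mu(W_ix)-\mu(W^*x)|^2\le\frac{\Lambda^2}{\eta^2n}+CV^2.$$
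By Jensen's inequality the averaged predictor satisfies the same bound. ∎

#### A.4.5 Proof of Theorems 9, 10 and 11

For Theorem 9 we may assume the series converges. Apply Lemma 5 with $b=a$, and then Lemma 7. Here $a^2/t^2=\bar\omega(a)^2\le\Psi(a)$, so $\mathcal E_n\lesssim\Psi(a)$.

For Theorem 10, fix $\theta_0$ and $u$ with $|u|\le a/\sqrt2$. Let $x$ be uniform on the standard basis $e_1,\dots,e_{2n}$ of $\mathbb R^{2n}$. Set $W^*e_i=s_iu$ with independent uniform signs $s_i$. Then $\|W^*\|_F^2\le q\Lambda^2$.

With probability at least $1/2$ the test point does not occur in the sample. Its sign is then independent of the data. So every learner has average risk at least
$$\tfrac12\cdot\tfrac14\,|\mu(\theta_0+u)-\mu(\theta_0-u)|^2.$$
The supremum over $\theta_0$ and $u$ is $\omega(\sqrt2a)^2/8\ge\omega(a)^2/8$.

Theorem 11 follows by taking $\bar\omega=\omega$ and summing a geometric series. ∎

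### A.5 Distribution-Free Bounds: Proof of Theorem 14

**Step 1: prediction from noisy scores.** Consider a $(t,V)$-stable model and $z=\theta+\sqrt\eta g$. By (2) and (6),
$$\big|\hat\mu(z)-\mu(z+\eta\mu(\theta))\big|\le V+\frac{2V+|\hat\mu(z)-\mu(\theta)|}{36}.$$
Together with (4) for $\tau=\eta$, this gives
$$\mathbb E|\hat\mu(\theta+\sqrt\eta g)-\mu(\theta)|^2\le CV^2.\tag{17}$$

**Step 2: chaining.** By symmetrization it suffices to bound, for every fixed sample,
$$\mathfrak R=\mathbb E_\epsilon\max_{W\in\mathcal W}\frac1{nq}\sum_{i=1}^n\epsilon_i\langle y_i,\mu(Wx_i)\rangle,$$
where the $\epsilon_i$ are independent uniform signs. Let $W=W(\epsilon)$ be a maximizer. Put $\eta_r=t_r/36$ and $Z_r=W+\sqrt{\eta_r}\,G_r$, with independent standard Gaussian matrices $G_r$.

Let $\hat\mu_r$ be the map (6) for $\pi_r$. Define $f_r(x)=\hat\mu_r(Z_rx)$ and $f_0=0$. By (17) and Assumption 13,
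$$\mathbb E|f_r(x_i)-\mu(Wx_i)|^2\le CV_r^2\qquad(0\le r\le m).$$
Let a subscript $A$ denote restriction to the coordinates or rows of a block $A$. Then
$$\mathfrak R\le CV_m+\frac1{nq}\sum_{r=1}^m\sum_{A\in\mathcal A_r}\mathbb E\langle\epsilon,v_{r,A}\rangle,\qquad v_{r,A}(i)=\big\langle(y_i)_A,(f_r(x_i)-f_{r-1}(x_i))_A\big\rangle.$$

**Step 3: one block.** For a product model, the iteration defining $\hat\mu_r$ acts on each block separately. The partitions are nested, so $v_{r,A}$ is a fixed function of the rows $A$ of $Z_r$ and, if $r\ge2$, of $Z_{r-1}$.

Given $\epsilon$, these rows have relative entropy at most $\|W_A\|_F^2/\eta_r$ with respect to the centered Gaussian law $Q$ with the same covariance. If the rows are drawn from $Q$ independently of $\epsilon$, then
$$\mathbb E\exp\big(\lambda\langle\epsilon,v_{r,A}\rangle-\lambda^2\|v_{r,A}\|^2/2\big)\le1 .$$
The Donsker–Varadhan inequality, optimized over $\lambda>0$, therefore gives
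$$\mathbb E\langle\epsilon,v_{r,A}\rangle\le\sqrt{2\,\eta_r^{-1}\,\mathbb E\|W_A\|_F^2\ \mathbb E\|v_{r,A}\|^2}.$$
We have $\sum_A\|W_A\|_F^2\le q\Lambda^2$. Since $\|(y_i)_A\|^2\le q_r$, we also have $\sum_A\mathbb E\|v_{r,A}\|^2\le Cq_r\,nq\,V_{r-1}^2$. By the Cauchy–Schwarz inequality, level $r$ contributes at most $CaV_{r-1}\sqrt{q_r/t_r}$. ∎

### A.6 Generalization Bounds for Different Dependency Graphs

Scores act as fields $h_j=(\theta_{j,+}-\theta_{j,-})/2$, and $\mu_j=\frac12(1+m_j,1-m_j)$. Hence
$$\|h-h'\|\le\frac{\|\theta-\theta'\|}{\sqrt2},\qquad\|\mu(\theta)-\mu(\theta')\|=\frac{\|m(h)-m(h')\|}{\sqrt2},\qquad\|\Sigma\|_F^2=\frac14\sum_{j,l}\operatorname{Cov}(\sigma_j,\sigma_l)^2.$$

#### A.6.1 Proof of Proposition 16

**Response.** Let $|\theta-\theta'|\le b$, and let $v_j$ be half the absolute difference of $h_j$ and $h'_j$. Then $\|v\|\le\sqrt q\,b/(2\sqrt2)$. Both $h$ and $h'$ lie between $\frac{h+h'}2-v$ and $\frac{h+h'}2+v$. By monotonicity and (I2),
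$$\|m(h)-m(h')\|\le2\|m(v)\|.$$

Embed the subgraph in a large torus and extend $v$ by zero. Let $M_T(b)$ and $\Gamma$ be the magnetization and covariance matrix of the torus in the uniform field $b$. The Griffiths and GHS inequalities give
$$0\le m_j(v)\le M_T(b)+(\Gamma v)_j.$$
The matrix $\Gamma$ is symmetric and nonnegative, with row sums $M_T'(b)\le M_T(b)/b$. So its operator norm is at most $M_T(b)/b$, and
$$|\mu(\theta)-\mu(\theta')|\le\sqrt2\Big(1+\frac1{2\sqrt2}\Big)M_T(b)\le2M_T(b).$$
Letting the torus grow gives $\omega(b)\le2M(b)$.

**Hamming risk.** Use the construction of Section A.4.5 with $\theta_0=0$ and $u_j=(a/2,-a/2)$. Each input receives the uniform field $\pm a/2$. Let $\bar m$ be the average magnetization of the grid in the field $a/2$.

At an unseen input every prediction has expected loss $1/2$, while the Bayes rule has loss $(1-\bar m)/2$. The excess risk is therefore at least $\bar m/4$. As $N\to\infty$, $\bar m\to M(a/2)$, and $M(a/2)\ge M(a)/2$ by concavity.

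**Generalization gap.** Keep the same inputs, and let every label be the all-plus vector. Choose $W$ to give the field $a/2$ to observed inputs and $-a/2$ to the others. Then $\widehat R(W)=(1-\bar m)/2$. At least half the inputs are unobserved, so $R(W)\ge1/2$. The gap is at least $\bar m/2$. ∎

#### A.6.2 Proof of Theorem 17

The lower bounds follow from Proposition 16, (I3) and (1). The same results show that $C_0b^{1/15}$ is a majorant for every finite subgraph of $\mathbb Z^2$, with an absolute $C_0$. Theorem 9 gives $\mathcal E_n^D\lesssim a^{2/15}$, and (1) gives $\mathcal H_n^D\lesssim a^{1/15}$.

It remains to verify Assumption 13. Starting from one corner, cut the grid into squares of side $L_r=2^{8r}$, truncated at the boundary. Let $\pi_r$ be the model with the edges between squares deleted, so that $q_r=2^{16r}$. Lemma 5 with $b=2^{-15r}$ shows that $\pi_r$ is $(2^{-14r}/C_0,\ C2^{-r})$-stable.

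If no edge is deleted then $\pi_r=\pi$. Otherwise let $\rho_j$ be the $\ell_\infty$ distance from $j$ to the nearest endpoint of a deleted edge. For $\rho_j\ge2$, the two models have the same conditional law in the box of radius $\rho_j-1$ around $j$, given the spins outside it.

In any field, both means of $\sigma_j$ therefore lie between their values under minus and plus boundary conditions on that box. By (I2), Griffiths' inequality and (I3), they differ by at most $C(1+\rho_j)^{-1/8}$. This bound is trivial for $\rho_j\le1$.

Each value of $\rho_j$ is taken by at most a fraction $4/L_r$ of the vertices. Hence
$$\sup_\theta|\mu(\theta)-\mu_r(\theta)|^2\lesssim\frac1q\sum_j(1+\rho_j)^{-1/4}\lesssim L_r^{-1/4}=2^{-2r}.$$
So Assumption 13 holds with $V_r=C2^{-r}$. Theorem 14 gives
$$\mathcal G_n^D\lesssim2^{-m}+a\sum_{r=1}^m2^{-r}\,2^{8r}\,2^{7r}\lesssim2^{-m}+a\,2^{14m}.$$
The least $m\ge1$ with $2^{-15m}\le a$ makes this $O(a^{1/15})$. ∎

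#### A.6.3 Proof of Theorem 18

Let $D\ge5$. Proposition 16, (I4) and Young's inequality give, for all $b,t>0$,
$$\omega(b)\le C_Db^{1/3}\le C_D'\sqrt t+b/t.$$
By (I1) and (I2), every covariance in any field lies between zero and the zero-field two-point function of $\mathbb Z^D$. So (I4) gives $\|\Sigma(\theta)\|_F^2\lesssim q$. The model is thus $(t,O(\sqrt t))$-stable for every $t$.

Lemma 7 with $t=a^{2/3}$ gives $\mathcal E_n^D\lesssim a^{2/3}$. Proposition 16, (I4) and (1) complete the first claim.

Now let $D\ge2$ and $\alpha_*=\liminf_{h\downarrow0}\log M(h)/\log h$. By (I4), $0\le\alpha_*\le1/3$. For every $0<\alpha<\alpha_*$, a constant multiple of $b^\alpha$ is a majorant for all grids. Theorem 9 and (1) then give $\mathcal H_n^D=O(a^\alpha)$. So the lower limit in the theorem is at least $\alpha_*/2$, which is also trivially true if $\alpha_*=0$.

Conversely, $\mathcal H_n^D\gtrsim M(\Lambda/\sqrt n)$. Since $M$ is monotone, the lower limit defining $\alpha_*$ is unchanged when $h$ is restricted to the sequence $\Lambda/\sqrt n$. This gives the reverse inequality. ∎
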